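# A Short Proof of Asymptotic Normality of the Average Regression Surface Estimator for Strongly Mixing Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cai and Fan showed that the average surface estimator of an additive component is asymptotically normal for stationary α-mixing data. We give a short proof of their theorem, with the same bias and variance. Its only input from mixing theory is Davydov's covariance inequality. No blocking, truncation, coupling or exponential inequality is used. We work under their smoothness, moment, density and mixing-rate assumptions, together with regularity conditions that their proof uses without listing them. The chief ones are that the response has finite variance and that the nuisance kernel has an integrable Fourier transform. Two of their nine assumptions are dropped, and their bandwidth conditions are weakened.

*Keywords:* Additive models; α-mixing; Asymptotic normality; Covariance inequality; Fourier transform; Marginal integration.

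## 1. Introduction

Consider a strictly stationary sequence $\{(Y_j,X_j,Z_j)\}$, each term distributed as $(Y,X,Z)$, with a real response $Y$ and covariates $X\in\Re^r$ and $Z\in\Re^q$. Suppose that the regression function is additive:

$$m(x,z)=E(Y\mid X=x,\,Z=z)=\mu+f_1(x)+f_2(z). \tag{1.1}$$

Additive regressions, additive autoregressions and partially linear models all have this form. The component $f_1$ can be estimated, up to a constant, by averaging a pilot estimate of $m(x,\cdot)$ over the observed $Z_j$.

This method goes back to Tjøstheim and Auestad (1994) and Linton and Nielsen (1995). Fan, Härdle and Mammen (1998) introduced the weighted, partially local linear version for independent data. Cai and Fan (1997; hereafter CF) proved its asymptotic normality under α-mixing. Masry and Tjøstheim (1997) and Cai and Masry (2000) treated related estimators for ARX series.

Our purpose is to simplify the proof of CF's Theorem 1, under conditions that CF either state or use. Each of the three main parts of their argument has a short replacement.

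a) *Linearization.* CF use the uniform convergence rates of Masry (1996). The later treatments of Kong, Linton and Xia (2010) and Li, Ernest and Bühlmann (2017) also rely on sharp uniform rates, under further mixing conditions. Like Kong, Linton and Xia, we expand around the expected local moments. However, we bound the remainder only on average. Plain uniform consistency then suffices, and it follows from the Fourier argument of Parzen (1962) and Bierens (1983).

b) *Averaging.* The pilot estimate is evaluated at the data from which it was computed, which produces double sums. CF treat these separately, one of them by a Fourier factorization that draws on Masry and Tjøstheim (1997). Shen, Han and Witten (2020) use a similar device for V-statistics. We apply the factorization once, to every polynomial of degree at most two in the errors of the local moments. This covers the remainder as well as the leading terms, and it is the step that makes sharp uniform rates unnecessary. We have not found this use of it elsewhere.

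c) *Normality.* CF use large and small blocks, the Volkonskii–Rozanov lemma and truncation. We telescope the characteristic function twice. The first telescoping is that of Bardet, Doukhan, Lang and Ragache (2008, Lemma 3), and the second comes from Rio's (1995) form of the Lindeberg method. See Coulon-Prieur and Doukhan (2000) and El Machkouri (2011) for earlier block-free proofs for density estimators.

Section 2 defines the estimator, Section 3 states the theorem, and Section 4 treats several components jointly. Section 5 contains the conditions and the proofs. Two lemmas are proved in the Appendix.

## 2. The Average Surface Estimator

Fix $x\in\Re^r$. Let $W$ be a weight function with support $D$ and $EW(Z)=1$. By (1.1),

$$f_1^*(x)=E\{m(x,Z)W(Z)\}$$

differs from $f_1(x)$ by a constant.

Take kernels $K$ and $L$ with bandwidths $h$ and $g$, and put $K_h(u)=h^{-r}K(u/h)$ and $L_g(t)=g^{-q}L(t/g)$. (In CF's notation, $X,Z,h,g$ are $\underline X^{(1)},\underline X^{(2)},h_1,h_2$.) With $U_j=(1,(X_j-x)^T/h)^T$, define the local moments

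$$S_n(z)=\frac1n\sum_{j=1}^nK_h(X_j-x)L_g(Z_j-z)\,U_jU_j^T,\qquad T_n(z)=\frac1n\sum_{j=1}^nK_h(X_j-x)L_g(Z_j-z)\,U_jY_j .$$

The weighted least squares fit that is locally linear in $X$ and locally constant in $Z$ has intercept

$$\widehat m(x,z)=e_1^TS_n(z)^{-1}T_n(z),\qquad e_1=(1,0,\ldots,0)^T.$$

It may be defined arbitrarily when $S_n(z)$ is singular. The average surface estimator is

$$\widehat f_1^*(x)=\frac1n\sum_{j=1}^n\widehat m(x,Z_j)W(Z_j). \tag{2.1}$$

## 3. Main Results

Write $\mathcal F_a^b$ for the σ-algebra generated by the observations with indices from $a$ to $b$. The strong mixing coefficients are

$$\alpha(k)=\sup\{|\Pr(A\cap B)-\Pr(A)\Pr(B)|:\ A\in\mathcal F_{-\infty}^0,\ B\in\mathcal F_k^\infty\}.$$

Let $p$ be the density of $(X,Z)$ and $p_2$ that of $Z$. Let $\sigma^2(\cdot,\cdot)$ be the conditional variance of $Y$ given $(X,Z)$. Put $\mu_2(K)=\int uu^TK(u)\,du$ and

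$$\Gamma(z)=\frac{p_2(z)W(z)}{p(x,z)}\quad(\text{zero off }D),\qquad B_n=\tfrac12h^2\operatorname{tr}\{f_1''(x)\mu_2(K)\}.$$

**Theorem 1** Let Assumptions **(1)**–**(6)** and **(R)** of Section 5 hold. In particular, $EY^2<\infty$, and $L$ is a kernel of order $l$ with integrable Fourier transform. If $h\to0$, $g\to0$ and

$$nh^{r+4}=O(1),\qquad g^l/h^2\to0,\qquad nh^rg^{2q}\to\infty, \tag{3.1}$$

then

$$(nh^r)^{1/2}\left\{\widehat f_1^*(x)-f_1^*(x)-B_n\right\}\xrightarrow{d}N(0,v(x)), \tag{3.2}$$

where

$$v(x)=\int K^2(u)\,du\int\Gamma^2(z)\,\sigma^2(x,z)\,p(x,z)\,dz. \tag{3.3}$$

**Remark 1.** This is the conclusion of CF's Theorem 1, with the conditional expectation in their variance written as an integral. The following hypotheses of CF are not needed:

- their Assumption (7), which links the mixing rate to the bandwidth;
- their Assumption (8), on continuity of the conditional distribution of $Y$;
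- continuity of $W$;
- the condition $h^4\log n/g^q\to0$, and the logarithms in their other bandwidth conditions.

## 4. An Application to Additive Models

Suppose that there are $d$ scalar covariates and that the regression function is $\mu+f_1(x_1)+\cdots+f_d(x_d)$. For each $k$, take the $k$th covariate as $X$ and the others as $Z$, with weight $W_k$ and bandwidths $h_k,g_k$. Let $\widehat f_k^*$, $f_k^*$, $B_{n,k}$ and $v_k$ be the resulting quantities from Sections 2 and 3. The same proof gives the conclusion of CF's second theorem.

**Theorem 2** If the conditions of Theorem 1 hold for each $k$ at the point $x_k$, then the $d$ variables

$$(nh_k)^{1/2}\left\{\widehat f_k^*(x_k)-f_k^*(x_k)-B_{n,k}\right\},\qquad k=1,\ldots,d,$$

converge jointly in distribution to independent $N(0,v_k(x_k))$ variables.

## 5. Conditions and Proofs

For some $\eta>0$, let $\mathcal N=\{(x',z):|x'-x|\le\eta,\ \operatorname{dist}(z,D)\le\eta\}$. The first six assumptions are numbered as in CF.

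**Assumptions:**

**(1)** $W$ is bounded.

**(2)** $K$ and $L$ are symmetric, have bounded supports and integrate to one. The matrix $\mu_2(K)$ is nonsingular. The moments of $L$ of degrees $1,\ldots,l-1$ vanish.

**(3)** $f_1$ is twice differentiable near $x$. On $\mathcal N$, $f_2$ has bounded derivatives of order $l$, and $p$ has bounded partial derivatives of order one in $x'$ and of orders up to $l$ in $z$. Also $\inf_{z\in D}p(x,z)>0$.

**(4)** For some $\delta>0$, both $\sigma^2$ and $b(x',z)=E\{|Y-m(x',z)|^{2+\delta}\mid X=x',Z=z\}$ are finite and continuous at the points of $\{x\}\times D$.

**(5)** The conditional density of $(X_1,Z_1,X_j,Z_j)$ given $(Y_1,Y_j)$ is bounded by one constant $M$ for all $j>1$.

**(6)** With $\theta=\delta/(2+\delta)$, there is $a>\theta$ such that $\sum_kk^a\alpha(k)^\theta<\infty$.

**(R)** (i) $L(t)=\int e^{\mathrm i\lambda\cdot t}\widetilde L(\lambda)\,d\lambda$ with $\int|\widetilde L|<\infty$. (ii) $EY^2<\infty$. (iii) $|K|^{2+\delta}$ and $|\Gamma|^{2+\delta}$ are integrable.

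**Remark 2.** Condition (R) is not in CF's list, but their proof uses each part of it.

- Part (i) is used in their (A.20) and (A.24). It holds, for example, for products of compactly supported Lipschitz kernels of one variable. It fails for the uniform kernel, which the wording of their Assumption (2) admits as $L$ but which neither their proof nor ours covers.
- Part (ii) is used in their (A.5).
- Part (iii) is weaker than the boundedness of $K$ and $\Gamma$, which they invoke just before their (5.27).

We also read their smoothness conditions as holding on a neighborhood of $D$. Their kernel expansions require this, since smoothing windows extend beyond $D$.

Below, $n$ is large and $C$ denotes constants that do not depend on $n$. By (3), $p$ is bounded away from zero on balls of a fixed radius around the points of $\{x\}\times D$. Since $p$ is integrable, $D$ is compact. After decreasing $\eta$, we may therefore assume that $p$, $m$ and $b$ are bounded on $\mathcal N$, so that

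$$p(x',z)\,E\{(1+|Y|)^{2+\delta}\mid X=x',Z=z\}\le C\quad\text{on }\mathcal N. \tag{5.1}$$

**Proof of Theorem 1:**

Put $N=nh^r$ and $\rho=(Ng^{2q})^{-1/2}$. By (3.1), $\rho\to0$ and $N\to\infty$. Let $S=ES_n$ and $T=ET_n$, and let $\Delta(z)$ be the vector of all entries of $S_n(z)-S(z)$ and $T_n(z)-T(z)$. For a possibly random function $F$, write

$$P_nF=\frac1n\sum_{j=1}^nF(Z_j),\qquad PF=\int F(z)p_2(z)\,dz.$$

Say that complex variables $\xi_j=\psi_n(Y_j,X_j,Z_j)$ have *width* $\epsilon$ if there is a function $G\ge0$, vanishing off $\mathcal N$, such that

$$|\xi_j|\le(1+|Y_j|)\,G(X_j,Z_j),\qquad \int G^s\le C\epsilon^{1-s/2}\quad(1\le s\le2+\delta). \tag{5.2}$$

The model case is $G=\epsilon^{-1/2}$ on a set of volume $\epsilon$. We use two lemmas, both proved in the Appendix.

**Lemma 1** Under the conditions of Theorem 1, let the $\xi_j$ have width $\epsilon=\epsilon_n\to0$.

(a) $\operatorname{Var}(n^{-1}\sum_{j=1}^n\xi_j)\le C/n$, where $C$ depends on the $\xi_j$ only through the constant in (5.2).

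(b) If the $\xi_j$ are real, $E\xi_1=0$, $E\xi_1^2\to v$ and $n\epsilon\to\infty$, then $n^{-1/2}\sum_{j=1}^n\xi_j\xrightarrow{d}N(0,v)$.

**Lemma 2** Under the conditions of Theorem 1:

(a) $\sup_{z\in D}E|\Delta(z)|^2\le C/(Ng^q)$ and $\sup_{z\in D}|\Delta(z)|=O_p(\rho)$.

(b) Let $w_n$ be nonrandom, uniformly bounded functions vanishing off $D$. Let $Q$ be the constant $1$, an entry of $\Delta$, or a product of two entries. Then $(P_n-P)(w_nQ)=O_p(n^{-1/2})$.

*Step 1: the bias.* All estimates in this step are uniform in $z\in D$. With $\bar u=(1,u^T)^T$,

$$S(z)=\iint K(u)L(t)\,\bar u\bar u^Tp(x+hu,z+gt)\,du\,dt=p(x,z)\begin{pmatrix}1&0\\0&\mu_2(K)\end{pmatrix}+o(1). \tag{5.3}$$

Hence $S^{-1}$ is bounded. Let $\beta=S^{-1}T$ and $\beta_0(z)=(m(x,z),\,hf_1'(x)^T)^T$. Taylor's formula for $f_1$ gives

$$T-S\beta_0=\iint K(u)L(t)\,\bar u\left\{\tfrac12h^2u^Tf_1''(x)u+o(h^2)+f_2(z+gt)-f_2(z)\right\}p(x+hu,z+gt)\,du\,dt.$$

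Expand $\{f_2(z+gt)-f_2(z)\}\,p(x+hu,z+gt)$ in powers of $gt$. There is no constant term and $L$ has order $l$, so this part contributes $O(g^l)=o(h^2)$. The rest equals $p(x,z)B_ne_1+o(h^2)$, because the odd moments of $K$ vanish. By (5.3),

$$\beta(z)=\beta_0(z)+B_ne_1+o(h^2). \tag{5.4}$$

*Step 2: linearization.* Put $R=T_n-S_n\beta=(T_n-T)-(S_n-S)\beta$. By Lemma 2(a), with probability tending to one $S_n^{-1}$ exists and is bounded by $C$ on $D$. On that event,

$$S_n^{-1}T_n-\beta=S_n^{-1}R=S^{-1}R-S_n^{-1}(S_n-S)S^{-1}R,$$

and the last term is at most $C|\Delta|^2$ in norm. With $\ell=e_1^TS^{-1}R$, this gives

$$\left|\widehat f_1^*(x)-P_n(We_1^T\beta)-P_n(W\ell)\right|\le C\,P_n(1_D|\Delta|^2).$$

The function $\ell$ is linear in $\Delta$, with bounded nonrandom coefficients. So Lemma 2(b) replaces $P_n$ by $P$ in all three places, with error $O_p(n^{-1/2})=o_p(N^{-1/2})$.

By Lemma 2(a) and Fubini's theorem, $P(1_D|\Delta|^2)$ has mean at most $C/(Ng^q)=C\rho N^{-1/2}$. By (5.4) and $PW=1$, we have $P(We_1^T\beta)=f_1^*(x)+B_n+o(h^2)$. Since $h^2=O(N^{-1/2})$,

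$$N^{1/2}\{\widehat f_1^*(x)-f_1^*(x)-B_n\}=N^{1/2}P(W\ell)+o_p(1)=n^{-1/2}\sum_{j=1}^n\xi_j+o_p(1), \tag{5.5}$$

where

$$\xi_j=h^{r/2}K_h(X_j-x)\int_D\Gamma(z)L_g(Z_j-z)\,\{p(x,z)e_1^TS(z)^{-1}U_j\}\,\{Y_j-U_j^T\beta(z)\}\,dz.$$

*Step 3: normality.* Since $ER=0$, we have $E\xi_j=0$. Where the two kernels are nonzero, (5.3) and (5.4) show that the first factor in braces is $1+o(1)$ and the second is $Y_j-m(X_j,Z_j)+o(1)$, uniformly. With $*$ denoting convolution, set

$$\xi_j^0=h^{r/2}K_h(X_j-x)\,(L_g*\Gamma)(Z_j)\,\{Y_j-m(X_j,Z_j)\},$$

$$G(x',z)=h^{r/2}|K_h(x'-x)|\,(|L_g|*|\Gamma|)(z). \tag{5.6}$$

Then $|\xi_j-\xi_j^0|\le o(1)(1+|Y_j|)G(X_j,Z_j)$. By (R)(iii) and Young's convolution inequality, $\int G^s\le Ch^{r(1-s/2)}$ for $1\le s\le2+\delta$. Thus the $\xi_j$ have width $h^r$, and $E(\xi_1-\xi_1^0)^2\to0$ by (5.1). Finally,

$$E(\xi_1^0)^2=\iint K^2(u)\,(L_g*\Gamma)^2(z)\,(\sigma^2p)(x+hu,z)\,du\,dz\to v(x).$$

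Indeed, $L_g*\Gamma\to\Gamma$ in $L^2(\Re^q)$ and $\sigma^2p$ is bounded on $\mathcal N$, so we may replace $L_g*\Gamma$ by $\Gamma$ and then use dominated convergence. Lemma 1(b) and (5.5) now give (3.2). ∎

**Proof of Theorem 2:**

For component $k$, (5.5) holds with summands $\xi_{j,k}$ of width $h_k$. Let $G_k$ be the function (5.6) for that component.

The variable $\xi_{1,k}$ vanishes unless the $k$th covariate lies within $Ch_k$ of $x_k$. For $k'\ne k$, the integral of $G_{k'}^2$ over this shrinking slab tends to zero, because the convolution in (5.6) converges in $L^2$. By (5.1) and the Cauchy–Schwarz inequality, $E\xi_{1,k}\xi_{1,k'}\to0$. Hence $\xi_j=\sum_k\lambda_k\xi_{j,k}$ has limiting variance $\sum_k\lambda_k^2v_k(x_k)$, for any real $\lambda_1,\ldots,\lambda_d$.

The proof of Lemma 1(b) applies to this $\xi_j$. To see this, let $H_{j,k}=(1+|Y_j|)G_k$, with $G_k$ evaluated at the $j$th covariate vector. A variable bounded by $\sum_kH_{j,k}$ splits into $d$ pieces bounded by the individual $H_{j,k}$, on multiplying it by $H_{j,k}/\sum_{k'}H_{j,k'}$. For pieces of types $k$ and $k'$, the derivation of (A.2) gives the same bound with $\epsilon=(h_kh_{k'})^{1/2}$. The moment bound at the end of that proof holds with $\epsilon=\min_kh_k$. The Cramér–Wold device completes the proof. ∎

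## APPENDIX

Write $\operatorname{Cov}(A,A')=EAA'-EA\,EA'$. Davydov's inequality (Hall and Heyde (1980), Corollary A.2) states that, for real $A$ and $A'$ measurable with respect to $\mathcal F_{-\infty}^j$ and $\mathcal F_{j+k}^\infty$ respectively,

$$|\operatorname{Cov}(A,A')|\le8\,\alpha(k)^\theta\,\|A\|_{2+\delta}\|A'\|_{2+\delta}. \tag{A.1}$$

For complex variables it holds with $32$ in place of $8$.

**Proof of Lemma 1** Put $H_j=(1+|Y_j|)G(X_j,Z_j)$. By (5.1) and (5.2), $EH_j^s\le C\epsilon^{1-s/2}$ for $1\le s\le2+\delta$. In particular, $(EH_j)^2\le C\epsilon$ and $\|H_j\|_{2+\delta}^2\le C\epsilon^{-\theta}$. For $k\ge1$, conditioning on $(Y_j,Y_{j+k})$ and using (5) gives

$$EH_jH_{j+k}\le M\Big(\int G\Big)^2E(1+|Y|)^2\le C\epsilon .$$

So if $A$ and $A'$ are measurable as in (A.1), with $|A|\le H_j$ and $|A'|\le H_{j+k}$, then

$$|\operatorname{Cov}(A,A')|\le c_k:=C\min\{\epsilon,\ \epsilon^{-\theta}\alpha(k)^\theta\}. \tag{A.2}$$

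Use the first bound for $k\le\epsilon^{-\theta/a}$. For larger $k$ use the second, noting that $\epsilon^{-\theta}\le k^a$. By (6),

$$\sum_{k\ge1}c_k\le C\epsilon^{1-\theta/a}+C\sum_{k>\epsilon^{-\theta/a}}k^a\alpha(k)^\theta\to0 .$$

Part (a) follows, since $\operatorname{Var}(\sum_j\xi_j)\le n(EH_1^2+2\sum_kc_k)$.

For (b), fix a real $t$ and put $\omega_j=\exp(\mathrm it\xi_j/\sqrt n)$, $\varphi=E\omega_1$, $\Pi_0=1$ and $\Pi_k=\omega_1\cdots\omega_k$. Since $\Pi_{k-1}=1+\sum_{j<k}\Pi_{j-1}(\omega_j-1)$,

$$E\Pi_n-\varphi^n=\sum_{k=1}^n\varphi^{n-k}\operatorname{Cov}(\Pi_{k-1},\omega_k)=\sum_{1\le j<k\le n}\varphi^{n-k}\operatorname{Cov}\{\Pi_{j-1}(\omega_j-1),\ \omega_k-1\}.$$

Here $|\varphi|\le1$, $|\Pi_{j-1}|=1$ and $|\omega_j-1|\le|t|H_j/\sqrt n$. By (A.2), each term has modulus at most $t^2c_{k-j}/n$. Therefore $|E\Pi_n-\varphi^n|\le t^2\sum_kc_k\to0$.

Let $\kappa=\min(\delta,1)$. The inequality $|e^{\mathrm iy}-1-\mathrm iy+y^2/2|\le|y|^{2+\kappa}$ and the moment bound $E|\xi_1|^{2+\kappa}\le C\epsilon^{-\kappa/2}$ give

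$$n(\varphi-1)=-\tfrac12t^2E\xi_1^2+O\{(n\epsilon)^{-\kappa/2}\}\to-\tfrac12t^2v .$$

Hence $\varphi^n$, and with it $E\Pi_n$, tends to $e^{-t^2v/2}$. ∎

**Proof of Lemma 2** For $z\in D$, each entry of $\Delta(z)$ is the centered sample mean of variables $V_jL_g(Z_j-z)$, where $V_j$ does not depend on $z$ and

$$|V_j|\le C(1+|Y_j|)\,|K_h(X_j-x)|\,1_{\mathcal N}(X_j,Z_j).$$

The indicator can be inserted because the kernels have bounded supports. The variables $(h^rg^q)^{1/2}V_jL_g(Z_j-z)$ have width $h^rg^q$, uniformly in $z$. Lemma 1(a) gives the first bound in (a).

By (R)(i), the same entry equals

$$\int\tau(\lambda)\,e^{-\mathrm i\lambda\cdot z/g}\,\widetilde L(\lambda)\,d\lambda, \tag{A.3}$$

where $\tau(\lambda)$ is the centered sample mean of $g^{-q}V_je^{\mathrm i\lambda\cdot Z_j/g}$. The variables $h^{r/2}V_je^{\mathrm i\lambda\cdot Z_j/g}$ have width $h^r$, uniformly in $\lambda$, so $E|\tau(\lambda)|^2\le C\rho^2$. Let $\pi$ be the finite measure $|\widetilde L(\lambda)|\,d\lambda$. Then $\|\tau\|_{L^2(\pi)}=O_p(\rho)$ by Fubini's theorem. Since (A.3) is at most $C\|\tau\|_{L^2(\pi)}$ in modulus for every $z$, the second bound in (a) follows.

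For (b), let $\nu(\lambda)$ be $P_n-P$ applied to the bounded nonrandom function $z\mapsto w_n(z)e^{-\mathrm i\lambda\cdot z/g}$. By (A.1) and (6), $E|\nu(\lambda)|^2\le C/n$ for all $\lambda$. Taking $\lambda=0$ settles the case $Q=1$.

Now let $Q$ be a product of $k\in\{1,2\}$ entries, written as in (A.3) with $\tau_1,\ldots,\tau_k$. For each sample, the Cauchy–Schwarz inequality gives

$$\begin{aligned}|(P_n-P)(w_nQ)|&\le\int|\tau_1(\lambda_1)\cdots\tau_k(\lambda_k)|\;|\nu(\lambda_1+\cdots+\lambda_k)|\,d\pi^{\otimes k}\\&\le\prod_{j=1}^k\|\tau_j\|_{L^2(\pi)}\left\{\int|\nu(\lambda_1+\cdots+\lambda_k)|^2\,d\pi^{\otimes k}\right\}^{1/2}.\end{aligned}$$

The last integral has mean $O(1/n)$, so the bound is $O_p(\rho^kn^{-1/2})$. ∎

**Remark 3.** Lag vectors that share coordinates violate (5) for small $j$, a case that CF also discuss in their proof. Theorem 1 remains true if (5) is assumed only for $j>j_0$, provided that

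$$\Pr(|X_1-x|\le h,\ |X_j-x|\le h)=o(h^r)\quad\text{as }h\to0,\qquad 1<j\le j_0.$$

Only finitely many of the $c_k$ change. For Lemma 1(a), the bound $EH_1H_j\le EH_1^2\le C$ is enough. Lemma 1(b) is used only with a multiple of (5.6), for which Hölder's inequality gives $EH_1H_j\le Ch^{-r\theta}\{o(h^r)\}^\theta\to0$.
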